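\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{float}
\usepackage{hyperref}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\title{A Conditionally Optimal Time Exponent for\\
Linear Real Arithmetic with a Fixed Quantifier Prefix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the time needed to decide sentences of linear real arithmetic when the quantifier prefix is fixed and the size $n$ grows. For alternating blocks of $k_1,\dots,k_a$ variables, at least two variables in all, we give an algorithm using $O(n^E\log n)$ operations, where $E=k_1(k_2+1)\cdots(k_a+1)$, and we show that this exponent is conditionally optimal. If $k_1=1$, lowering it would refute the $E$-Orthogonal Vectors hypothesis, even for difference constraints; under these hypotheses the exponent for $q$ variables is thus exactly $2^{q-1}$. For any $k_1$, lowering it would save a constant fraction of the exponent both for CNF satisfiability with $N$ variables and $2^{\sqrt N}$ clauses of unbounded width, and for finding large cliques in hypergraphs of all uniformities at once. We also determine, unconditionally and up to a constant factor, the worst-case number of iterations of Monniaux's algorithm with a standard projection routine.
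\end{abstract}

\sloppy

\section{Introduction}
Take a sentence made of a few quantifiers over the reals followed by a Boolean combination of linear inequalities. For instance,
$\exists x\,\forall y\,\exists z~(y\le x\vee(x<z\wedge 2z<y))$
is true, as the choice $x=0$ shows. If we keep the three quantifiers and let the size $n$ of the rest grow, such sentences can be decided in polynomial time. We ask for the degree of the polynomial.

Monniaux~\cite{Mon08} eliminates quantifiers by enumerating models with an SMT solver and projecting them. For $q$ quantifiers he proves a bound of $2^{n^{2^q}}$, far above the $O(n^{2^q})$ of the substitution method of Loos and Weispfenning~\cite{LW93}. His algorithm is nevertheless the better one in his experiments, and he suggests that this is because substitution methods never simplify their formulas. This leaves two questions: how much can simplification gain in the worst case, and how much could any other idea gain?

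We show that a single round of simplification, applied to the outermost variable, lowers $n^{2^q}$ to $n^{2^{q-1}}\log n$. Our main result is that, under the Orthogonal Vectors hypotheses, no algorithm has a smaller exponent. On that assumption three variables cost $n^4$ and four variables cost $n^8$, up to factors $n^{o(1)}$, even if every atom merely compares a variable or a difference of two variables with a constant.

More generally, let the prefix have alternating blocks of $k_1,\dots,k_a$ variables, outermost first, and put
\[
E=k_1(k_2+1)\cdots(k_a+1),\qquad E'=(k_1+k_2)(k_3+1)\cdots(k_a+1),
\]
the second being defined for $a\ge2$. We have $E'\le E$, with equality exactly when $k_1=1$. We prove the following for each fixed prefix with at least two variables.
\begin{itemize}
\item Sentences can be decided in $O(n^E\log n)$ operations, even with polynomial atoms of bounded degree (Theorem~\ref{th:upper}).
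\item For $a\ge2$, time $O(n^{E'-\eps})$ is impossible under the $E'$-Orthogonal Vectors hypothesis (Theorem~\ref{th:ov}).
\item Time $O(n^{E-\eps})$ is impossible under a second hypothesis, which concerns wide clauses and hypergraph cliques and is stated in \S\ref{part:blocks} (Theorem~\ref{th:crt}).
\item For $a\ge2$, Monniaux's algorithm makes $\Theta(n^{E'})$ iterations in the worst case, provided its projection routine returns only minimal combinations of inequalities (Theorem~\ref{th:iter}). This needs no hardness hypothesis.
\end{itemize}
Earlier bounds are discussed in \S\ref{part:earlier}.

\section{The Setting}
We first fix notation, then list the results and hypotheses that we take from elsewhere.

\subsection{Generalities}
A \emph{shape} is a sequence $\kappa=(k_1,\dots,k_a)$ of positive integers. A \emph{$\kappa$-sentence} has the form
\[
\exists\vec x_1\,\forall\vec x_2\,\exists\vec x_3\cdots F ,
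\]
where $\vec x_i$ consists of $k_i$ real variables. Sentences starting with $\forall$ are handled by negation. The \emph{matrix} $F$ is a tree built from atoms with $\neg$ and binary $\wedge,\vee$, and the \emph{size} $n$ is its number of nodes. Unless stated otherwise, atoms are strict or non-strict linear inequalities. A \emph{difference constraint} compares $x-y$ or $x$ with an integer.

We write $D=k_1+\dots+k_a$, $P(\kappa)=\prod_i(k_i+1)$ and $P_i=\prod_{j>i}(k_j+1)$; empty products are~$1$. Thus $E=k_1P_1$, $E'=(k_1+k_2)P_2$ and $E-E'=(k_1-1)k_2P_2$. The shape is fixed, and constants in $O(\cdot)$ may depend on it.

A prenex formula is \emph{normal} if its matrix is in conjunctive normal form (CNF) when the innermost quantifier is $\exists$, in disjunctive normal form (DNF) when it is $\forall$, and has at most $2D+2$ atoms per clause or term. All our hard instances are normal.

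Time is measured on a word RAM, for integer coefficients of $O(\log n)$ bits. Our upper bounds also hold for arbitrary real coefficients if one counts arithmetic operations and comparisons.

\subsection{Building blocks}
\label{part:blocks}
We use two classical facts. First, every first-order formula over $(\bbR,+,\times,<)$ is equivalent to a quantifier-free one~\cite{Tar51}. Second, $s$ polynomials of bounded degree in a fixed number $D$ of variables realize $O(s^D)$ sign vectors~\cite[Theorem~2.17]{Bas14}.

In the \emph{$K$-Orthogonal Vectors} problem ($K$-OV), for fixed $K\ge2$, one is given $K$ lists of $B$ vectors from $\{0,1\}^d$. One must decide whether a vector can be chosen from each list so that no coordinate equals $1$ in all the chosen vectors~\cite{Wil05}.

\begin{description}
\item[$K$-OV hypothesis.] For no $\eps>0$ can $K$-OV be solved in time $B^{K-\eps}d^{O(1)}$.
\item[Hypothesis U (no uniform saving).] There is no $\delta>0$ for which \emph{both} of the following hold.
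\begin{enumerate}
\item[(a)] Satisfiability of propositional CNF formulas with $N$ variables and at most $2^{\sqrt N}$ clauses, of any width, can be decided in time $O(2^{(1-\delta)N})$.
\item[(b)] For every $h\ge2$ and every fixed $g$ large enough in terms of $h$, a clique of $g$ vertices can be detected in an $h$-uniform hypergraph on $V$ vertices in time $O(V^{(1-\delta)g})$.
\end{enumerate}
\end{description}

The choice of hypotheses needs some care, because several familiar ones were refuted in 2026. These include the 3SUM hypothesis~\cite{AW26}, the $3$-uniform hyperclique hypothesis~\cite{CIMY26} and the Strong Exponential Time Hypothesis, which concerns clauses of bounded width; see Lampis and Lu~\cite{LL26} for an account. We use none of them. The $K$-OV hypothesis above is Conjecture~6 of~\cite{LL26}, among those that still stand. Hypothesis~U is our own packaging of two questions, and it holds as soon as one of (a), (b) is impossible for every $\delta$. We know of no algorithm achieving either: in (a) the width is unbounded, and in (b) the saving may not depend on~$h$.

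\section{Decision Algorithm}
We eliminate all variables but one by substitution, and treat the last by bisection with simplification. In this section atoms may be polynomial inequalities of bounded degree.

\subsection{Test Points}
A \emph{template} is a first-order formula over $(\bbR,+,\times,<)$ some of whose free variables $\vec c$ are designated as parameters. An \emph{instance} is obtained by giving values to the parameters. The atoms of the input are instances of finitely many templates, with the coefficients as parameters. The algorithm will only use finitely many templates, determined by the shape and the degree. They can be made quantifier-free once and for all, so an instance without free variables is evaluated in $O(1)$ operations.

The following lemma is virtual substitution~\cite{Wei88,LW93,Wei97} in a generic form.

\begin{lemma}\label{lem:test}
For every finite set $\Delta$ of templates in the variables $(\vec y,x)$ there is a finite set $\Delta'$ of templates in the variables $\vec y$ with the following property. From a Boolean combination $G$ of instances of $\Delta$, of size $m$, one can compute in $O(m^2)$ operations $O(m)$ formulas $G_t$, each obtained from $G$ by replacing every leaf with an instance of $\Delta'$, such that
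$\exists x\,G\equiv\bigvee_tG_t$ and $\forall x\,G\equiv\bigwedge_tG_t$.
\end{lemma}

\begin{proof}
Write each $\varphi\in\Delta$ without quantifiers. A boundary point of $\{x\mid\varphi(\vec y,x;\vec c)\}$ is a root of one of the polynomials of $\varphi$ that does not vanish identically in~$x$. The number of boundary points is therefore at most a constant~$L$. For $j\le L$, let $\beta_{\varphi,j}(\vec y;\vec c)$ be the $j$-th boundary point, or $0$ if there are fewer than~$j$. This function is first-order definable.

The \emph{test points} are $-\infty$ and, for each leaf of $G$ and each $j$, the corresponding point $\beta$ and the position immediately to its right. The statement that a leaf holds at a test point is first-order in $\vec y$ and the parameters of at most two leaves. These statements form $\Delta'$, and $G_t$ is $G$ with each leaf evaluated at~$t$.

Fix $\vec y$. All leaves are constant on each open interval that contains no boundary point. Hence the vectors of truth values that the leaves take at test points are exactly those that they take at real values of~$x$. Both equivalences follow.
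\end{proof}

To eliminate a block of $k$ like quantifiers, we apply the lemma to the innermost one, distribute the others over the $G_t$, and continue in each $G_t$ separately. The result is a disjunction or conjunction of $O(m^k)$ formulas of size~$m$, obtained in $O(m^{k+1})$ operations.

\subsection{Main Algorithm}
For a formula $G$ in a single variable, one more substitution would cost $O(m^2)$. Algorithm \textsc{Bisect} avoids this. We assume that negations have been pushed into the leaves. An \emph{event} is a pair made of a leaf and one of its boundary points.

\begin{algorithm}
\caption{$\textsc{Bisect}(G,l,u)$: Test whether $G$ has a model in the open interval $(l,u)$}
\begin{algorithmic}
\REQUIRE{$l<u$; each is infinite or a boundary point}
\STATE replace each leaf without an event in $(l,u)$ by its value on $(l,u)$
\STATE propagate the constants through $G$
\IF{$G$ is a constant}
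  \STATE \textbf{return} $G$
\ENDIF
\STATE $\beta\gets$ the position of a median event of $G$ in $(l,u)$
\STATE \textbf{return} $G(\beta)\vee\textsc{Bisect}(G,l,\beta)\vee\textsc{Bisect}(G,\beta,u)$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:upper}
For a fixed shape $\kappa$ and a fixed bound on the degree of the atoms, $\kappa$-sentences of size $n$ can be decided in $O(n^E\log n)$ operations.
\end{theorem}

\begin{proof}
\textsc{Bisect} is correct because its simplification preserves $G$ on $(l,u)$. Testing whether a boundary point exists, comparing two of them, and evaluating a leaf at a test point are fixed first-order questions about $O(1)$ parameters, so each costs $O(1)$.

Suppose that a call is left with $\mu\ge1$ events in $(l,u)$ after simplification. Every remaining leaf has such an event, so $G$ has size less than $2\mu$. Selecting the median, evaluating $G(\beta)$, and simplifying a copy of $G$ in each of the two recursive calls cost $O(\mu)$ in total. Each recursive call has at most $\mu/2$ events. On a formula of size $m$, $\textsc{Bisect}(G,-\infty,+\infty)$ thus costs $O(m\log m)$.

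Given a $\kappa$-sentence, we eliminate blocks $a,\dots,2$ by Lemma~\ref{lem:test} and obtain a formula of size $m=O(n^{P_1})$. Eliminating $k_1-1$ variables of the first block gives a disjunction of $O(m^{k_1-1})$ formulas of size $m$ in one variable. We run \textsc{Bisect} on each, for a total of $O(m^{k_1}\log m)=O(n^E\log n)$. Every number computed is a fixed polynomial in $O(1)$ input coefficients, so the bound also holds on a word RAM.
\end{proof}

\section{Lower Bounds}
We shall show that a prefix of shape $\kappa$ and $O(B)$ atoms suffice to inspect $P(\kappa)$ digits of a number in base~$B$. Wasting one variable would lose a constant fraction of the exponent. So every variable must be used to cut a number into shorter ones, and all other choices must come for free. We first explain how to obtain free choices, then how to read digits, then the two reductions.

\subsection{Layered Formulas}
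Fix a positive integer $U$. We define classes $\Sigma_\kappa$ and $\Pi_\kappa$ of formulas that need not be prenex. For the empty shape, $\Sigma_{()}$ consists of the DNF formulas and $\Pi_{()}$ of the CNF formulas with at most two atoms per term or clause. If $\kappa$ is $k$ followed by $\kappa'$, then
\begin{align*}
\Sigma_\kappa&\text{ consists of the formulas }\textstyle\bigvee_{j=0}^{r-1}\exists\vec z\in[0,U)^k~\Psi_j\quad\text{with all }\Psi_j\in\Pi_{\kappa'},\\
\Pi_\kappa&\text{ consists of the formulas }\textstyle\bigwedge_{j=0}^{r-1}\forall\vec z\in[0,U)^k~\Psi_j\quad\text{with all }\Psi_j\in\Sigma_{\kappa'}.
\end{align*}
Size is again the number of nodes. The class $\Sigma_\kappa$ is closed under disjunction, $\Pi_\kappa$ is closed under conjunction, and negation exchanges them. An atom belongs to every class, after adding dummy quantifiers.

\begin{lemma}\label{lem:merge}
Let $\kappa$ be nonempty. A $\Sigma_\kappa$ (resp.\ $\Pi_\kappa$) formula of size $m$ can be converted in time $O(m)$ into an equivalent normal prenex formula of shape $\kappa$ and size $O(m)$ that starts with $\exists$ (resp.\ $\forall$). Each new atom either compares a variable with a multiple of $U$, or is an old atom with its variables translated by multiples of~$U$. These multiples are at most $mU$.
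\end{lemma}

\begin{proof}
We use induction on the length of $\kappa$; by negation it suffices to treat $\Sigma_\kappa$. Write each $\Psi_j$ as $\vec Q\,F_j$, with the same prefix $\vec Q$ and the same bound variables for all~$j$. If $\kappa'$ is empty, $\vec Q$ is empty and $F_j=\Psi_j$ is in CNF.

We store the index $j$ in the first variable of the block. The cubes
\[
K_j=[jU,(j+1)U)\times[0,U)^{k-1}\qquad(0\le j<r)
\]
partition $K=[0,rU)\times[0,U)^{k-1}$. Let $F'_j$ be $F_j$ with $z_1-jU$ in place of $z_1$, and let $F$ be either of the equivalent formulas
\[
\bigvee_j\bigl(\vec z\in K_j\wedge F'_j\bigr),\qquad
\vec z\in K\wedge\bigwedge_j\bigl(\vec z\notin K_j\vee F'_j\bigr).
\]
Membership in $K_j$ does not involve the variables of $\vec Q$. Therefore
\begin{equation}\label{eq:tag}
\vec Q\,F\equiv\Psi_j(z_1-jU,z_2,\dots,z_k)\ \text{ for }\vec z\in K_j,
\qquad \vec Q\,F\equiv\textsf{false}\ \text{ for }\vec z\notin K,
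\end{equation}
and $\exists\vec z\,\vec Q\,F$ is equivalent to the given formula.

Membership in a cube is a conjunction of $2k$ atoms. If the $F_j$ are in DNF we take the first form of $F$, which adds $2k$ atoms to each term. If they are in CNF we take the second, which adds $2k$ atoms to each clause, and $2k$ unit clauses. Each block thus multiplies the size by at most a constant, and the final width is at most $2D+2$.
\end{proof}

\subsection{Reading Digits}
Fix a base $B\ge2$. A \emph{digit set} of length $m$ is a set of reals of the form
\[
S=B^e\,\bigl(R+A_0+BA_1+\dots+B^{m-1}A_{m-1}\bigr),
\]
where $e\ge0$ is an integer, each $A_i$ is a subset of $\{0,\dots,B-1\}$, the set $R$ is either $\{0\}$ or the open interval $(0,1)$, and sums of sets are taken elementwise. Two properties matter.
\begin{description}
\item[Splitting.] If $m=(k+1)m'$, then $S=S_0+\dots+S_k$ for digit sets $S_j$ of length~$m'$. The set $S_j$ has exponent $e+jm'$ and digits $A_{jm'},\dots,A_{jm'+m'-1}$; its remainder set is $R$ for $j=0$ and $\{0\}$ otherwise.
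\item[Complementation.] The set $[0,B^{e+m})\setminus S$ is a union of $2^{m+1}-1$ digit sets of length~$m$. Indeed, each number of this interval has unique digits and a unique remainder in $[0,1)$, and we may replace any nonempty subfamily of $R,A_0,\dots,A_{m-1}$ by their complements.
\end{description}

\begin{lemma}\label{lem:digits}
Let $\kappa$ be a shape, possibly empty, and let $S$ be a digit set of length $m=P(\kappa)$ and exponent $e$. In time $O(B)$ one can build a $\Sigma_\kappa$ formula and a $\Pi_\kappa$ formula of size $O(B)$, each equivalent to $v-u\in S$ for all $u,v\in[0,U)$. Their atoms are difference constraints with constants of absolute value at most $B^{e+m}$.
\end{lemma}

\begin{proof}
If $\kappa$ is empty, then $m=1$. Both $S$ and $\bbR\setminus S$ are unions of at most $B+1$ intervals, each given by at most two atoms. This describes both sets in $\Sigma_{()}$, and negating the second description gives the $\Pi_{()}$ formula.

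Now let $\kappa$ be $k$ followed by $\kappa'$, and split $S$ into digit sets $S_0,\dots,S_k$ of length $P(\kappa')$. With $z_0=u$ and $z_{k+1}=v$,
\begin{equation}\label{eq:split}
v-u\in S\iff\exists z_1,\dots,z_k\in[0,U)~\bigwedge_{j=0}^k z_{j+1}-z_j\in S_j .
\end{equation}
The restriction to $[0,U)$ loses nothing: the $S_j$ contain no negative numbers, so the $z_j$ lie between $u$ and~$v$. By induction we write each conjunct in $\Pi_{\kappa'}$. The right-hand side is then in $\Sigma_\kappa$.

By complementation, $v-u\notin S$ is the disjunction of $v-u<0$, of $v-u\ge B^{e+m}$, and of a constant number of conditions $v-u\in S'$ with $S'$ a digit set of length~$m$. We have just shown that each of these can be written in $\Sigma_\kappa$. The negation of their disjunction is the required $\Pi_\kappa$ formula. Each step of the induction multiplies size and time by a constant.
\end{proof}

\subsection{Reduction from Orthogonal Vectors}
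For the prefix $\exists x\,\forall y\,\exists z$ the reduction can be read as a game. The first player chooses four vectors, as the four digits of~$x$. The second names a coordinate at which all four supposedly equal $1$, and uses $y$ to cut $x$ into two halves. The first player names a half where this claim fails, and uses $z$ to cut it into two digits, which the matrix checks. By Lemma~\ref{lem:merge}, naming costs no variable.

\begin{theorem}\label{th:ov}
Let $\kappa$ have $a\ge2$ blocks, and let $\eps>0$. If normal $\kappa$-sentences whose atoms are difference constraints can be decided in time $O(n^{E'-\eps})$, then the $E'$-OV hypothesis is false.
\end{theorem}

\begin{proof}
We may assume $\eps\le1$. Let $\kappa'=(k_2,\dots,k_a)$ and $\kappa''=(k_3,\dots,k_a)$. Given $E'$ lists of $B$ vectors of dimension $d$, set $U=B^{P_1}$ and
\[
\Lambda=\{0,\dots,B^{P_1}-1\}\times\{0,\dots,B^{P_2}-1\}^{k_1-1}.
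\]
A point $\vec x=(x_1,\dots,x_{k_1})$ of $\Lambda$ has $P_1+(k_1-1)P_2=E'$ digits in base~$B$. We assign one list to each digit position, so that $\vec x$ selects one vector from each list. Each factor of $\Lambda$ is a digit set of length $P_1$, with $A_i=\{0\}$ at unused positions. By Lemma~\ref{lem:digits} with $u=0$, the condition $\vec x\in\Lambda$ can be written in $\Pi_{\kappa'}$.

For a coordinate $c\le d$, let $\Lambda_c\subseteq\Lambda$ be the set of points all of whose selected vectors have a $1$ at~$c$. It is a product $T_1\times\dots\times T_{k_1}$ of finite digit sets, where $T_1$ has length $P_1$ and the others have length~$P_2$. Split $T_1=S_0+\dots+S_{k_2}$ into finite digit sets of length~$P_2$. With $z_0=0$ and $z_{k_2+1}=x_1$, we have for $\vec x\in[0,U)^{k_1}$, as in~\eqref{eq:split},
\begin{equation}\label{eq:bad}
\vec x\in\Lambda_c\iff\exists\vec z\in[0,U)^{k_2}~
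\Bigl(\bigwedge_{j=0}^{k_2}z_{j+1}-z_j\in S_j\ \wedge\ \bigwedge_{i=2}^{k_1}x_i\in T_i\Bigr).
\end{equation}
Lemma~\ref{lem:digits} puts every conjunct in $\Pi_{\kappa''}$. So the right-hand side is in $\Sigma_{\kappa'}$, and its negation is in $\Pi_{\kappa'}$. The sentence
\begin{equation}\label{eq:ov}
\exists\vec x\in[0,U)^{k_1}~\Bigl(\vec x\in\Lambda\wedge\bigwedge_{c=1}^d\vec x\notin\Lambda_c\Bigr)
\end{equation}
is thus in $\Sigma_\kappa$. It has size $O(Bd)$, and it is true if and only if the instance has a solution.

Lemma~\ref{lem:merge} turns it into a normal $\kappa$-sentence with difference constraints, of size $n=\Theta(Bd)$ after padding if necessary. Its constants are $O(BdU)=n^{O(1)}$. Since $E'-\eps\ge1$, building and deciding it takes time $O((Bd)^{E'-\eps})$.
\end{proof}

\begin{corollary}\label{cor:q}
Fix $q\ge2$. Prenex sentences with $q$ variables can be decided in $O(n^{2^{q-1}}\log n)$ operations. Under the $2^{q-1}$-OV hypothesis they cannot be decided in time $O(n^{2^{q-1}-\eps})$ for any $\eps>0$, even if all atoms are difference constraints.
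\end{corollary}

\begin{proof}
From $k_1\le2^{k_1-1}$ and $k_i+1\le2^{k_i}$ we get $E\le2^{q-1}$ for every shape with $q$ variables. For the shape $(1,\dots,1)$ we have $E=E'=2^{q-1}$.
\end{proof}

\subsection{Several Outermost Variables}
To reach the exponent $E$ when $k_1\ge2$, every outermost variable must carry $P_1$ digits. The remaining prefix can inspect only one number of that length, whereas a constraint may involve all $k_1$ variables. We therefore store values as residues, so that the violation of a constraint is equivalent to the integrality of a single linear form with a short range.

\begin{theorem}\label{th:crt}
Let $\kappa$ have at least two variables, and let $0<\eps\le1$. If normal linear $\kappa$-sentences can be decided in time $O(n^{E-\eps})$, then statements (a) and (b) of \S\ref{part:blocks} both hold with $\delta=\eps/(2E)$. In particular, Hypothesis~U is then false.
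\end{theorem}

\begin{proof}
We first solve an intermediate problem. It has unknowns $v_1,\dots,v_g\in\{0,\dots,V-1\}$, where $g\le V$ and $V\ge2$, and $m$ \emph{forbidden patterns}. A pattern is a set $I\subseteq\{1,\dots,g\}$ with a value $r_i$ for each $i\in I$; it is \emph{matched} if $v_i=r_i$ for all $i\in I$. We ask for an assignment that matches no pattern.

\emph{Encoding.} Let $p_1<\dots<p_g=W$ be the first $g$ primes that are at least~$V$. They are among the first $2V$ primes, so $W=O(V\log V)$ by Chebyshev's estimate. We let $v_i$ range over $\{0,\dots,p_i-1\}$ and forbid each new value by a pattern with $I=\{i\}$. There are now $m'\le m+gW$ patterns.

Distribute the indices among $k_1$ groups of at most $\lceil g/k_1\rceil$ elements, and let $\gamma(i)$ be the group of~$i$. Put $M=W^{\lceil g/k_1\rceil}$. A point $\vec x\in\{0,\dots,M-1\}^{k_1}$ encodes the assignment $v_i=x_{\gamma(i)}\bmod p_i$. By the Chinese remainder theorem, every assignment is encoded by some point. With a pattern we associate the affine form
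\[
t(\vec x)=\sum_{i\in I}\frac{x_{\gamma(i)}+p_i-r_i}{p_i}.
\]
For integer $\vec x$, \emph{the pattern is matched if and only if $t(\vec x)$ is an integer.} If it is matched, every term is an integer. Conversely, if $t(\vec x)$ is an integer, multiplying it by $\prod_{j\in I\setminus\{i\}}p_j$ shows that $p_i$ divides $x_{\gamma(i)}-r_i$, for each $i\in I$. Moreover, for $\vec x\in[0,M)^{k_1}$ each term lies in $[0,M)$, so $0\le t(\vec x)<gM$.

\emph{The sentence.} Let $B=\lceil(gM)^{1/P_1}\rceil$, $U=B^{P_1}$ and $Z=\{0,\dots,U-1\}$, which is a digit set of length~$P_1$. The problem has a solution if and only if
\[
\exists\vec x\in[0,U)^{k_1}~\Bigl(\bigwedge_{j=1}^{k_1}(x_j<M\wedge x_j\in Z)\ \wedge\bigwedge_{\text{patterns}}t(\vec x)\notin Z\Bigr).
\]
We express $x_j\in Z$ by the $\Pi_{(k_2,\dots,k_a)}$ formula of Lemma~\ref{lem:digits}, and $t(\vec x)\notin Z$ by the negation of its $\Sigma_{(k_2,\dots,k_a)}$ formula, with $u=0$ and $v=t(\vec x)$. The lemma requires $t(\vec x)\in[0,U)$. This holds whenever all the conjuncts $x_j<M$ do, and otherwise the conjunction is false anyway.

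We obtain a $\Sigma_\kappa$ sentence, and by Lemma~\ref{lem:merge} a normal $\kappa$-sentence of size $n=\Theta(m'B)$, after padding if necessary. All denominators divide $p_1\cdots p_g\le U^{k_1}$, so clearing them leaves integer coefficients of size $n^{O(1)}$. We have $B^E\le2^E(gM)^{k_1}\le2^Eg^{k_1}W^{g+k_1}$ and $E-\eps\ge1$. Building and deciding the sentence therefore takes time
\begin{equation}\label{eq:time}
(m+V)^{O(1)}\,W^{(1-\eps/E)g},
\end{equation}
where the constant in the exponent depends only on~$\kappa$.

\emph{Statement (b).} The unknowns are the $g\ge h$ vertices of the clique. For each set $I$ of $h$ indices, we forbid every $h$-tuple that is not an edge, including those with a repeated vertex. Then $m\le g^hV^h$. For fixed $g$ and $h$, the time~\eqref{eq:time} is $O(V^{(1-\eps/E)g+Ch})$ with $C$ depending only on~$\kappa$. This is $O(V^{(1-\delta)g})$ as soon as $g\ge Ch/\delta$.

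\emph{Statement (a).} We first shorten the clauses by Schuler's branching~\cite{Sch05}. We may assume that no variable occurs twice in a clause. Let $w=\lceil N^{2/3}\rceil$. While some clause has more than $w$ literals, we branch: either the clause is replaced by its first $w$ literals, or these $w$ literals are set to false. A formula is satisfiable if and only if one of its two branches is. Along a path there are at most $2^{\sqrt N}$ steps of the first kind, since each removes a long clause, and at most $N^{1/3}$ steps of the second kind. A path is determined by its length and the positions of the latter steps. So we obtain $2^{O(N^{5/6})}$ formulas of width at most~$w$, in time $2^{o(N)}$.

In each of them, group the variables into $g=\lceil N/b\rceil$ unknowns of $b=\lceil\log_2N\rceil$ bits, so that $V=2^b\ge g$. A clause involves at most $w$ unknowns and amounts to at most $V^w$ patterns. Hence $m=2^{o(N)}$, while $W^g\le(O(b)\,2^b)^g=2^{N+o(N)}$. By~\eqref{eq:time}, the total time is $2^{(1-\eps/E)N+o(N)}=O(2^{(1-\delta)N})$.
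\end{proof}

\section{Possible Changes and Extensions}
We consider two variations: counting only distinct atoms, and allowing free variables.

\subsection{Counting Distinct Atoms}
\label{part:distinct}
The bounds of~\cite{Mon08,BPR96} are stated in terms of the number $s$ of distinct atoms, which may be much smaller than~$n$. Our exponent holds in that measure too.

\begin{theorem}\label{th:distinct}
Fix the shape and the degree. Let the matrix be an arbitrary Boolean function $F$ of $s$ atoms, given by an evaluation procedure. The sentence can be decided with $O(s^E\log^2s)$ operations and $O(s^D)$ evaluations of~$F$.
\end{theorem}

\begin{proof}
Treat $F$ as a single gate with $s$ leaves; the proof of Lemma~\ref{lem:test} does not depend on the gates. We reach $O(s^{(k_1-1)P_1})$ formulas in one variable, each an $\wedge,\vee$ combination of $O(s^{P_1-1})$ copies of the gate. For each copy we sort its $O(s)$ events and sweep the line, finding the value of the gate at each event position and on each open interval that these positions delimit. The input vector of the gate undergoes $O(s)$ one-bit changes during the sweep.

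By the proof of Lemma~\ref{lem:test}, every vector at which we need a value is the vector of truth values of the original atoms at some point of $\bbR^D$. There are $O(s^D)$ such vectors. To recognize one that has been seen before, keep a balanced binary tree of fixed form over the $s$ bits. Name each leaf by its bit, and each internal node by the number that a global dictionary assigns to the pair of names of its children. Two vectors are equal if and only if their roots have the same name, and we store the value of $F$ under that name. Initialization takes $O(s)$ dictionary accesses, a one-bit change takes $O(\log s)$, and each access costs $O(\log s)$.

Each copy can thus be replaced by a disjunction of $O(s)$ intervals in $O(s\log^2s)$ operations. We finish with \textsc{Bisect}.
\end{proof}

\subsection{Free Variables}
Consider linear formulas with a fixed number $\ell\ge1$ of free variables and a prefix of shape $\kappa'$ that starts with~$\forall$. Virtual substitution writes an equivalent quantifier-free formula in time $O(n^{P(\kappa')})$~\cite{LW93}, and this exponent does not depend on~$\ell$. Now ask for the weakest of simplifications: an unsatisfiable input must yield the output \textsf{false}. Under Hypothesis~U, no elimination procedure achieves this in time $O(n^{\ell P(\kappa')-\eps})$, even if the time limit applies to unsatisfiable inputs only. Indeed, such a procedure, stopped at the time limit, would decide sentences of shape $(\ell,\kappa')$, against Theorem~\ref{th:crt}.

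\section{Comparison with Other Algorithms}
We first analyze model enumeration on the same sentences, then compare our bounds with earlier ones.

\subsection{Model enumeration}
Monniaux's algorithm $\textsc{ExistElim}(H,\vec v)$ computes a DNF for $\exists\vec v~H$~\cite{Mon08}. Each iteration finds a model of $H$ that is not yet covered, and extends it to a conjunction of literals of $H$ that implies~$H$. It then projects this conjunction along $\vec v$ and adds the projection to the output. A sentence is processed block by block from the inside, with $\forall$ read as $\neg\exists\neg$.

We call the projection routine \emph{standard} if every inequality it returns is a nonnegative combination of its inputs in which $\vec v$ cancels, with support minimal for this property.\footnote{These combinations always suffice to describe the projection, by Motzkin's transposition theorem; a combination is strict if it involves a strict inequality.} Such a combination is an extreme ray of the cone of cancelling combinations. It thus involves at most $|\vec v|+1$ inequalities, and it is determined by them up to a positive factor.

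\begin{theorem}\label{th:iter}
Let $\kappa$ have $a\ge2$ blocks. With a standard projection routine, \textsc{ExistElim} makes $O(n^{E'})$ iterations in total on every linear $\kappa$-sentence of size~$n$. There are arbitrarily large $\kappa$-sentences on which it makes $\Omega(n^{E'})$ iterations, whatever models, generalizations and projection routine it uses.
\end{theorem}

\begin{proof}
Eliminating $k$ variables from a formula with $s$ atoms leaves $O(s^{k+1})$ atoms, up to positive factors. When block $i$ is reached, the formula $H$ therefore has $O(n^{P_i})$ atoms in $D_i=k_1+\dots+k_i$ variables. An iteration covers all points that give these atoms the same truth values as its model. No truth vector is thus met twice, and there are $O(n^{D_iP_i})$ iterations. The exponent $D_iP_i$ does not increase with $i$, because $D_i(k_{i+1}+1)\ge D_{i+1}$. Block $1$ takes at most one iteration, since its first projection is \textsf{true}. The total is $O(n^{D_2P_2})=O(n^{E'})$.

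For the lower bound, take the prenex form of~\eqref{eq:ov} with $d=1$ and all vectors equal to $(1)$. It has size $O(B)$, and $\Lambda_1=\Lambda$. For block $2$, \textsc{ExistElim} receives a formula $H(\vec x,\vec z)$ equivalent to the negation of what follows that block. For $\vec x\in[0,U)^{k_1}$, this formula is described by~\eqref{eq:tag}: there is one cube for each disjunct of the $\Sigma_{\kappa'}$ formula $\vec x\notin\Lambda\vee\vec x\in\Lambda_1$, and on that cube $H$ is the translated body of the disjunct. Let $K_*$ be the cube of the disjunct~\eqref{eq:bad}.

If $\vec x\in\Lambda$, then $\vec x$ extends to a model of $H$, and every such extension has $\vec z\in K_*$. The convex set $[0,U)^{k_1}\times K_*$ contains only finitely many models of $H$, because the digit sets in~\eqref{eq:bad} are finite. A convex set of models of $H$ therefore contains at most one of them, and its projection contains at most one point of~$\Lambda$. Each iteration projects one convex set of models, and the projections must cover~$\Lambda$. There are thus at least $|\Lambda|=B^{E'}$ iterations.
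\end{proof}

In this example, the formula that all these iterations produce is equivalent to \textsf{true}.

For $k_1=1$, the number of iterations has the same exponent as the time that any algorithm needs under the $E$-OV hypothesis. For $k_1\ge2$ the iterations are fewer, but they cannot all be cheap: under Hypothesis~U, no implementation with a standard projection routine has amortized cost $O(n^{E-E'-\eps})$ per iteration.

\subsection{Complexity bounds}
\label{part:earlier}

\begin{table}[htb]
\begin{center}\small
\begin{tabular}{|l|c|c|c|}
\hline
Prefix & Earlier time~\cite{LW93,BPR96} & Our time, $E$ & Iterations, $E'$\\
\hline
$\exists\forall\exists$ & $8$ & $4$ & $4$\\
$\exists\forall\exists\forall$ & $16$ & $8$ & $8$\\
$q$ alternating variables & $2^q$ & $2^{q-1}$ & $2^{q-1}$\\
$\exists\exists\forall$ & $6$ & $4$ & $3$\\
$\exists^k\forall^k$ & $(k+1)^2$ & $k(k+1)$ & $2k$\\
\hline
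\end{tabular}
\end{center}
\caption{Exponents of $n$. The last column counts the iterations of \textsc{ExistElim} with a standard projection routine. No algorithm has a time exponent below $E'$ under the $E'$-OV hypothesis, nor below $E$ under Hypothesis~U.}
\label{tab:exponents}
\end{table}

The substitution methods go back to Ferrante and Rackoff~\cite{FR75}. The best general exponent that we have found in the literature is $P(\kappa)$. It follows from virtual substitution in the linear case~\cite{Wei88,LW93}, and Basu, Pollack and Roy~\cite{BPR96} obtain it for polynomials. Theorems~\ref{th:upper} and~\ref{th:distinct} lower it by $P_1$ (Table~\ref{tab:exponents}), although, unlike~\cite{BPR96}, we do not control the dependence on the degree. The ingredients are known. Basu~\cite{Bas99} already eliminates the inner blocks with exponent $P_1$, for a single block the exponent $k_1$ is that of traversing an arrangement, and \textsc{Bisect} follows the pattern of cutting and simplifying in Chan's algorithm for Klee's measure problem~\cite{Cha13}. Our main contribution is to show that this combination is conditionally optimal.

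The classical lower bounds let the number of variables grow. Fischer and Rabin~\cite{FiRa74} and Berman~\cite{Ber80} treat the full theory, and Sontag~\cite{Son85} relates a fixed number of blocks to the polynomial hierarchy. Weispfenning~\cite{Wei88}, Davenport and Heintz~\cite{DH88} and Brown and Davenport~\cite{BD07} prove doubly exponential bounds on the size of quantifier-free equivalents, which do not bound the time to decide a sentence. Lemma~\ref{lem:digits} descends from these recursive constructions. The one in~\cite{BD07} spends three variables on each doubling. We spend one, by letting the player who challenges a piece also subdivide it; this exchange of roles is familiar from dispute protocols for verifiable computation~\cite{Nitro}.

Earlier conditional lower bounds in fixed dimension concern particular geometric problems. Covering a box by strips, a problem of shape $(2)$, is 3SUM-hard~\cite{GO95}, and Fischer~\cite{Fis26} has since based many bounds of that kind on a hypothesis about arithmetic progressions. Munteanu, Omlor and Phillips~\cite{MOP26} bound linear classification in dimension $d$ from below by $n^d$, assuming that affine degeneracy testing is hard. Closest to Theorem~\ref{th:ov} is the quadratic bound of Bringmann and Nusser~\cite{BN21} for Hausdorff distance under translation, where one translation encodes two vectors at two scales. When quantifiers range over finite input sets~\cite{GIKW17,GK25,LL26}, the exponent is at most the number of variables; over the reals, Corollary~\ref{cor:q} makes it exponential in that number. Finally, encoding assignments by residues goes back to Stockmeyer and Meyer~\cite{SM73}, and Sch\"oning~\cite{Sch97} uses it for Presburger arithmetic with a fixed number of variables.

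\section{Conclusion and Future Work}
For a fixed prefix, linear real arithmetic can be decided with exponent $E=k_1(k_2+1)\cdots(k_a+1)$. This is optimal under the $E$-OV hypothesis when the outermost block has one variable, and under Hypothesis~U in general. Since the algorithm accepts polynomials of bounded degree, on the same assumptions linear atoms give no advantage over polynomial ones in the exponent of~$n$.

For $k_1\ge2$ and $a\ge2$ we did not obtain the exponent $E$ from Orthogonal Vectors alone. The smallest open case is $\exists\exists\forall$, where that hypothesis gives $3$ and Hypothesis~U gives~$4$. The proof of Theorem~\ref{th:crt} also uses many slopes, so the exponent of difference constraints for these prefixes is open as well.

The hidden constants of our algorithm grow very quickly with the prefix, and we have not implemented it. Its one addition to virtual substitution, \textsc{Bisect}, is simple, and it would be worth measuring how much of the experimental gap between substitution and model enumeration it closes.

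\end{document}
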